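# One-Step Regression Suffices for Imitation Learning when Models are Smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

With discrete actions, imitation learning reduces to supervised learning at a cost polynomial in the horizon. With continuous actions, Simchowitz, Pfrommer and Jadbabaie showed that the cost can be exponential, even for smooth and stable experts. We restore the reduction. For **any finite class of smooth models**, polynomially many calls to a **one-step least-squares oracle** yield a trajectory predictor whose error is within a polynomial factor of the one-step error of the best stable model in the class, plus a sampling term. The class may be non-convex and misspecified, and every model the oracle returns may be unstable. The algorithm fits an ensemble to random labels at perturbed states, then solves for the trajectory on which the ensemble agrees. It gives non-interactive imitation with polynomial compounding error when the dynamics are open-loop stable or their Jacobians are coarsely known. Under standard cryptographic assumptions, no efficient reduction exists if the models are only Lipschitz, or if the oracle accepts only correct labels. Both barriers hold with known dynamics.

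## 1 Introduction

Imitation learning (IL) promises to turn a sequential decision problem into supervised learning. For discrete actions, a one-step predictor that is accurate on expert data remains accurate when rolled out, up to factors polynomial in the horizon $H$ (Ross and Bagnell, 2010; Foster et al., 2024). An efficient supervised learner therefore gives an efficient imitator.

Simchowitz et al. (2025) showed that this fails for continuous actions. Demonstrations need not reveal how the expert corrects small deviations. A policy can fit them and still amplify its own errors by $e^{\Omega(H)}$.

They also observed that a learner who knows the dynamics can escape by searching over stabilizing policies only, and that this search may be inefficient. Stability is a non-convex property of many compositions of the policy, and supervised learning gives no direct way to impose it. This leaves a basic question.

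> *Is the ability to solve one-step regression problems enough to imitate a stable expert efficiently, with no further help from the expert?*

### 1.1 Contributions

We show that the answer is **yes for smooth models and no for Lipschitz models**.

**Contribution 1.** We give a black-box reduction from trajectory prediction to one-step regression.

**Informal Version of Theorem 1.** *Suppose some member of a smooth class $\mathcal F$ is stable along the demonstrations and has one-step error $\alpha$. From $n$ demonstrations and polynomially many least-squares calls, one can predict whole trajectories with error $\mathrm{poly}\cdot(\alpha+1/n)$. If the oracle allows negative weights, the error is $\mathrm{poly}\cdot(\alpha+\log|\mathcal F|/n)$, where the polynomial does not involve $\log|\mathcal F|$.*

The theorem covers any autoregressive model of real-valued sequences, including history-dependent policies and learned simulators. Corollary 1 extends it to additive noise.

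**Contribution 2.** We turn the prediction into a policy.

**Informal Version of Theorem 2.** *Non-interactive IL has oracle-efficient, polynomial compounding error if the dynamics are unknown and open-loop stable, or if they are possibly unstable and their Jacobians are coarsely known.*

**Contribution 3.** Without smoothness, known dynamics leave a computational barrier.

**Informal Version of Theorem 3.** *Assuming injective trapdoor functions, there are stable Lipschitz experts for which regression is exactly solvable and has error $2^{-\Omega(H)}$, yet every efficient imitator has constant error. The dynamics are $f(x,u)=u$.*

**Contribution 4.** Our algorithm trains on false labels. Some such step is necessary.

**Informal Version of Theorem 4.** *Assuming one-way functions, efficient regression on correctly labeled data does not imply efficient imitation, even for affine experts.*

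### 1.2 Proof Intuition

Suppose one model predicts that a deviation $\delta_t$ from the expert grows to $2\delta_t$, and another predicts $3\delta_t$. Each model diverges, and so does every average of the two. But a sequence consistent with *both* up to error $\alpha$ has $|\delta_t|=O(\alpha)$. **Unstable models can jointly determine a trajectory that none of them can generate.**

To build such an ensemble, we look for false trajectories that all current members accept. The stable model rejects them, but we do not know in which direction its predictions differ. We guess that direction at random and run least squares. The solution must fit the guess about as well as the stable model does, and this forces it to reject the false trajectories by a noticeable amount.

### 1.3 Related Work

**Continuous imitation.** Existing guarantees use expert corrections (Ross et al., 2011), expert derivatives (Pfrommer et al., 2022), stabilizing gains (Block et al., 2023), or stability-constrained training (Tu et al., 2022). Cao and Xie (2026) analyze quantized actions.

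The closest work is Zhang et al. (2025). For open-loop stable dynamics, they bound the error of action chunking by the error of a multi-step predictor, assuming that the learned policy and dynamics model form a stable pair. For unstable dynamics, they inject noise into the expert's rollouts. We use unmodified demonstrations, and we never train through a composition or under a stability constraint.

**Ensembles and planning.** Disagreement and pessimism penalties (Brantley et al., 2020; Chang et al., 2021) and moment matching (Swamy et al., 2021) keep the learner near the data. They assume a solver for the resulting planning problem. We construct the ensemble so that its planning problem is provably solvable.

**Autoregressive learning.** Joshi et al. (2025) and Rohatgi et al. (2025) study the computational power of next-token training with discrete tokens. For real-valued rollouts, see Venkatraman et al. (2015), Somalwar et al. (2026) and Green et al. (2026). Golowich et al. (2024) give a cryptographic separation between regression and exploration. Theorem 4 builds on the copycat phenomenon (Wen et al., 2020; Bachmann and Nagarajan, 2024).

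**Tools.** Random labels appear in oracle-efficient online learning (Block et al., 2022), whose oracles also allow signed weights. Related ways to diversify ensembles appear in Osband et al. (2018) and Pagliardini et al. (2023). Our decoder descends from Gauss–Newton smoothing (Bell, 1994) and numerical shadowing (Grebogi et al., 1990). We also use the log-determinant potential (Abbasi-Yadkori et al., 2011) and system level synthesis (Anderson et al., 2019).

### 1.4 Organization

Section 2 gives the setting and Section 3 states the results. Section 4 describes the algorithm and outlines its analysis. Section 5 discusses limitations. The Appendix contains the full proofs.

## 2 Preliminaries

An episode starts from a random $\omega=(c,x_1)$, consisting of an optional task context $c$ and an initial state. States $x_t\in\mathbb R^d$ and actions $u_t\in\mathbb R^{d'}$ obey $x_{t+1}=f(x_t,u_t)$. The expert plays $u_t=\pi^\star(x_t)$. All maps may also depend on $(c,t)$, which we suppress.

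The learner sees $n$ independent demonstrations. Following Simchowitz et al. (2025), we start the learner and the expert from the same $\omega$ and measure
$$\mathsf R_{\rm traj}=\mathbb E\sum_{t=1}^H\min\{1,\ \|x_t-x_t^\star\|+\|u_t-u_t^\star\|\}.$$
This bounds the excess of every sum of $1$-Lipschitz, $[0,1]$-valued costs. Norms are Euclidean or operator norms unless marked otherwise.

### 2.1 Models

Write a trajectory as $v=(v_1,\dots,v_T)\in\mathbb R^N$, with $T\le N$ blocks. A subscript $[s]$ selects the first $s$ blocks of a vector, or the corresponding leading submatrix.

**Definition 2.1 (Model).** A *model* is a map $F:\mathbb R^N\to\mathbb R^N$, depending on $\omega$, whose $s$-th block depends only on $v_{[s-1]}$. Its *residual* and residual Jacobian are
$$r_F(v)=v-F(v),\qquad R_F(v)=I-\nabla F(v).$$
Its *rollout* $v_F$ is the unique zero of $r_F$. For $L,M\ge1$, we call $F$ *$(L,M)$-regular* if $F$ is $L$-Lipschitz and $\nabla F$ is $M$-Lipschitz, for every $\omega$.

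For IL, take $v=(u_1,x_2,u_2,\dots,x_H,u_H)$, so that $N\le H(d+d')$. A pair $(\pi,f)$ defines the model with blocks $\pi(x_t)$ and $f(x_t,u_t)$. Its residual lists the one-step prediction errors. If $\pi$ and $f$ are $L_0$-Lipschitz with $M_0$-Lipschitz Jacobians, where $L_0,M_0\ge 1$, this model is $(\sqrt2L_0,\sqrt2M_0)$-regular. We write $F^\star$ for the model of $(\pi^\star,f)$.

### 2.2 Stability

**Definition 2.2 (Stability).** Let $\Gamma\ge1$. A differentiable model is *$\Gamma$-stable at $v$* if $\|R_F(v)^{-1}\|\le\Gamma$. A model is *globally $\Gamma$-stable* if $\|v-v_F\|\le\Gamma\|r_F(v)\|$ for all $v$.

Thus $\Gamma$ is the gain from one-step disturbances to trajectory deviations. Marginally stable systems, with $\Gamma=\mathrm{poly}(H)$, are allowed.

A system is $(C,\rho)$-E-IISS (exponentially incrementally input-to-state stable), with $C\ge1$ and $\rho<1$, if any two of its trajectories from any starting time $s$ satisfy
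$$\|x_{t+1}-x'_{t+1}\|\le C\rho^{t+1-s}\|x_s-x_s'\|+\sum_{j=s}^tC\rho^{t-j}\|u_j-u_j'\|.$$
Simchowitz et al. assume this for the closed loop $(x,u)\mapsto f(x,\pi^\star(x)+u)$. It implies that $F^\star$ is stable with $\Gamma=4L_0^2C/(1-\rho)$ (Lemma B.1).

**Definition 2.3 (Benchmark).** A class $\mathcal F$ *$(\alpha,\Gamma,\nu)$-explains* a distribution of $(\omega,v)$ if some $F^\circ\in\mathcal F$ satisfies
$$\mathbb E\|r_{F^\circ}(v)\|^2\le\alpha^2,\qquad \mathbb P[F^\circ\text{ is not }\Gamma\text{-stable at }v]\le\nu .$$

No other member of $\mathcal F$ needs to be stable. A regular model that approximates a stable expert closely enough in the uniform norm is automatically stable (Lemma B.1).

### 2.3 Regression Oracles

**Definition 2.4.** Given examples $(\omega_j,z_j,y_j)$ and a tolerance $\tau$, a *least-squares oracle* returns any $F\in\mathcal F$ that minimizes $\sum_j\|F(\omega_j;z_j)-y_j\|^2$ up to additive error $\tau$. A *signed oracle* does the same when each block of each example carries a real weight.

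No model is composed with itself in these objectives. If $\mathcal F$ is the product of a policy class and a dynamics class, a call is one ordinary regression over each. In running times, we count arithmetic operations and evaluations of $F$ and $\nabla F$ at unit cost.

## 3 Main Results

Let $\mathcal F$ be a finite class of $(L,M)$-regular models, such as smooth networks with finite-precision weights. Set
$$b=1+\log|\mathcal F|,\qquad Q=MN^2L^5\Gamma^3 .$$
The notation $\tilde O$ hides powers of $\log(2nNL\Gamma b)$. Without loss of generality, $1/n\le\alpha\le1$.

### 3.1 One-Step Regression Predicts Whole Trajectories

**Theorem 1.** *Suppose $\mathcal F$ $(\alpha,\Gamma,\nu)$-explains the distribution of $(\omega,v)$. Given $n$ independent samples and the parameters $\alpha,\Gamma,L,M,b$, the algorithm of Section 4 returns a predictor $\hat v(\omega)$. With probability at least $9/10$, its error*
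$$\mathsf e=\mathbb E\min\{1,\|\hat v(\omega)-v\|\}$$
*satisfies the following.*

*(a) With $\tilde O(N^2L^2\Gamma^2b)$ calls to a least-squares oracle,*
$$\mathsf e\le\tilde O(Q)\Big(b^{5/4}\alpha+\frac{b^2}{n}\Big)+400\nu .$$

*(b) With $\tilde O(N^2L^2\Gamma^2)$ calls to a signed oracle,*
$$\mathsf e\le\tilde O(Q)\Big(\alpha+\frac bn\Big)+400\nu .$$

*Each call has at most $2n$ examples and tolerance $100n\alpha^2$. All other computation, in training and in prediction, takes polynomial time.*

**Remark 3.1.** If a finite class is exactly realizable and regression is solved exactly, behavior cloning already succeeds. The difficulty is that an approximation or optimization error of $2^{-\Omega(H)}$ can ruin it, as in Appendix C.2. Theorem 1 tolerates inverse-polynomial errors of both kinds.

The result extends to additive noise, which may be degenerate and so need not provide coverage.

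**Corollary 1.** *Suppose $v=F^\star(v)+\xi$, where $F^\star\in\mathcal F$ is almost surely $\Gamma$-stable at $v$. Suppose the blocks of $\xi$ are independent of each other and of $\omega$, and $\mathbb Ee^{\langle z,\xi_s\rangle}\le e^{\|z\|^2/2}$ for all $z$. From samples of $(\omega,v)$ alone, $\tilde O(N^2L^2\Gamma^2b)$ least-squares calls give, with probability at least $9/10$, a map $\hat v$ with*
$$\mathbb E\min\{1,\|\hat v(\omega,\xi)-v\|\}\le\tilde O(Q)\,b^2/\sqrt n .$$

When the law of $\xi$ can be sampled, this gives a trajectory sampler that is accurate in truncated Wasserstein distance.

### 3.2 Imitation with Polynomial Compounding Error

**Theorem 2.** *Let $F^\star$ be $(L,M)$-regular. A predictor of the expert's trajectory with error $\mathsf e$ can be turned into a policy in polynomial time in each of the following cases.*

*(a) If $f$ is unknown and $(C,\rho)$-E-IISS, then $\mathsf R_{\rm traj}\le\frac{3HC}{1-\rho}\,\mathsf e$.*

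*(b) If $F^\star$ is $\Gamma$-stable along demonstrations, and the learner can evaluate $\nabla f$ to within $1/(12\Gamma)$, then $\mathsf R_{\rm traj}\le102\,HML\Gamma^2\,\mathsf e$.*

*Hence, under the hypothesis of Theorem 1, a least-squares oracle gives $\mathsf R_{\rm traj}\le\mathrm{poly}\cdot\tilde O(\alpha+\nu+1/n)$. The polynomial is in $H,d,d',L,M,\Gamma,b$, and also in $C/(1-\rho)$ in case (a).*

If $f$ is known, take $\mathcal F=\Pi\times\{f\}$ for a policy class $\Pi$. Then $\alpha$ is just the on-expert action error. If $f$ is unknown, $\alpha$ also counts next-state prediction error. The Jacobian accuracy in (b) need not improve as the target error shrinks.

These policies use memory, so the lower bound of Simchowitz et al. for simple policies does not apply to them. Some assumption like (a) or (b) is needed, because their lower bound for unknown, unstable, time-varying dynamics applies to every policy.

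### 3.3 Both Hypotheses Are Needed

An *efficient imitator* is a polynomial-time learner that outputs a polynomial-time policy. The policy may be randomized and history-dependent. The learner knows $f$ and can simulate it freely. We write $\mathrm{negl}(k)$ for a quantity that decays faster than every inverse polynomial.

**Theorem 3 (Smoothness is needed).** *Assume injective trapdoor functions exist. For each $k$ there are a class $\mathcal F$ and a distribution over IL problems, with $H=k$, $f(x,u)=u$ and $d,b=\mathrm{poly}(k)$, such that:*

*(a) The expert and all models are $\mathrm{poly}(k)$-Lipschitz. Both $F^\star$ and some $F^\circ\in\mathcal F$ are globally $\mathrm{poly}(k)$-stable, and $\|r_{F^\circ}(v)\|\le2^{1-k}\sqrt k$ on every demonstration.*

*(b) The models can be evaluated, and both oracles solved exactly, in polynomial time.*

*(c) Every efficient imitator has $\mathbb E\,\mathsf R_{\rm traj}\ge1-\mathrm{negl}(k)$.*

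*(d) Exact imitation is possible with unbounded computation, or efficiently with one expert query.*

**Theorem 4 (Correct labels are not enough).** *Assume one-way functions exist. For each $k$ there are a class $\Pi$ of $2^k+1$ policies, affine and $2$-Lipschitz in the state, and a distribution over experts in $\Pi$, with $H=k$ and $f(x,u)=u$, such that:*

*(a) Each expert's closed loop is $(2,\frac12)$-E-IISS.*

*(b) Given any expert-labeled set of states, a polynomial-time algorithm finds a member of $\Pi$ that fits every label to within $2^{1-k}$.*

*(c) Every efficient imitator has $\mathbb E\,\mathsf R_{\rm traj}\ge\frac12-\mathrm{negl}(k)$.*

## 4 Algorithm and Proof Overview

For an ensemble $\mathcal E=(F_1,F_2,\dots)$ and a prefix $y$ of $s$ blocks, let $r^s(y)$ stack the first $s$ residual blocks of every member. Let $J^s(y)$ be its Jacobian. Define
$$W_s(v)=J^s(v_{[s]})^\top J^s(v_{[s]})=\sum_{F\in\mathcal E}R_F(v)_{[s]}^\top R_F(v)_{[s]} .$$

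**Definition 4.1.** The ensemble *certifies* $(\omega,v)$ if $W_s(v)\succeq I$ for all $s\le T$.

In words, the ensemble notices every small change to every prefix of $v$.

**Decoding.** Start from the empty prefix $\hat y^0$. For $s=1,\dots,T$, append to $\hat y^{s-1}$ the next block predicted by $F_1$, and call the result $y$. Then take one Gauss–Newton step:
$$\hat y^s=y-J^s(y)^\dagger r^s(y).$$
Output $\hat v(\omega)=\hat y^T$.

**Training.** Set $a=10\alpha$, $\tau=na^2$ and $\beta=\sqrt{2\log(200K|\mathcal F|)}$. Let
$$(A,B)=(172L\Gamma\beta,\ 8\Gamma\beta)\ \text{ in case (a)},\qquad (A,B)=(980L^2\Gamma^2,\ 6\Gamma)\ \text{ in case (b)}.$$
Here $K$ is the least positive integer with $K\ge100K_0$, where
$$K_0=12L^2B^2N^2\log(1+4KL^2)\log_2(2n).$$
Since $K_0$ is polylogarithmic in $K$, such a $K$ exists and has the size stated in Theorem 1. Starting from the empty ensemble, repeat the following for up to $K$ rounds.

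1. Let $S$ be the set of uncertified samples and $m=|S|$. Stop if $m=0$.

2. For $i\in S$, choose $s_i$ and a unit vector $\delta^i$ on the first $s_i$ blocks with $(\delta^i)^\top W_{s_i}(v^i)\delta^i<1$. Pad $\delta^i$ with zeros, and let $P_i$ project onto these blocks. For $i\notin S$, set $\delta^i=0$ and $P_i=0$.

3. Call the oracle and add its answer $\hat F$ to the ensemble.

   *Case (a).* Draw independent $g^i\sim\mathcal N(0,P_i)$. Use the $2n$ examples with context $\omega^i$ and
   $$\text{input }\ v^i\pm h\delta^i,\qquad\text{target }\ v^i\pm h\delta^i\mp\sigma g^i,$$
   where $h=\min\{\frac a{2L},\frac1{4M\Gamma\beta}\}$ and $\sigma=\frac{10\Gamma na^2}{h\sqrt m}$.

   *Case (b).* Stop if $m<(41M\Gamma^2a)^2n$. Otherwise set $h=9\Gamma a\sqrt{n/m}$ and minimize
   $$4\sum_i\|r_F(v^i)\|^2-\sum_i\|P_i\,r_F(v^i+h\delta^i)\|^2.$$

The analysis has three steps.

**Certified trajectories can be decoded (Lemma A.1).** The ensemble's squared residual is non-convex in the trajectory. But appending one block enlarges the error by only $O(L)$, so the iterate stays close enough for one Gauss–Newton step to correct it.

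**Random labels give progress (Lemma A.2).** Opposite labels at $v^i\pm h\delta^i$ reward a model only for its slope along $\delta^i$. With constant probability, the slopes of $F^\circ$ correlate with $g$ by one standard deviation. No member of $\mathcal F$ correlates by more than $\beta$ standard deviations. So the slopes of $\hat F$ are at least an $\Omega(1/\beta)$ fraction of those of $F^\circ$. This step replaces the search for a stable model.

**Progress cannot continue for long (Lemma A.4).** Each productive round raises a bounded log-determinant potential. The final ensemble is therefore small enough to generalize.

## 5 Discussion

For smooth models, the compounding error of behavior cloning can be reduced to a polynomial by changing how regression is used: train on false labels, and solve for agreement at test time. For Lipschitz models, one expert correction can be worth more than polynomially many demonstrations and simulator calls.

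Several limitations remain. Our exponents are large and not optimized. We do not know whether the factor $b^{5/4}$ in Theorem 1(a) can be removed without negative weights. The analysis does not cover general state-dependent, multi-modal expert noise. Both lower bounds use task contexts and time-varying policies, and Theorem 3 uses global stability in the sense of Definition 2.2 rather than closed-loop E-IISS.

# Appendix

## A Proof of Theorem 1 and Corollary 1

We use two facts throughout. First, $r_F$ is $2L$-Lipschitz. Second, $R_F$ is block lower triangular with identity diagonal, so $((R_F)_{[s]})^{-1}=(R_F^{-1})_{[s]}$. Hence $\Gamma$-stability passes to every prefix.

### A.1 Decoding

Let $\varepsilon_{\mathcal E}(\omega,v)^2=\sum_{F\in\mathcal E}\|r_F(v)\|^2$ and $\varepsilon_0=1/(50\sqrt KML^2)$.

**Lemma A.1.** *Suppose an ensemble of at most $K$ models certifies $(\omega,v)$, and $\varepsilon:=\varepsilon_{\mathcal E}(\omega,v)\le\varepsilon_0$. Then $\|\hat v(\omega)-v\|\le4\varepsilon$.*

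*Proof.* We show by induction that $\|\hat y^s-v_{[s]}\|\le4\varepsilon$. The case $s=0$ is trivial. At step $s$, the appended block is within $4L\varepsilon+\varepsilon$ of $v_s$. So $e:=\|y-v_{[s]}\|\le9L\varepsilon$.

The map $J^s$ is $\sqrt KM$-Lipschitz, and $\sqrt KMe\le\frac12$. Certification therefore gives $\sigma_{\min}(J^s(y))\ge\frac12$. In particular $J^s(y)^\dagger J^s(y)=I$, so
$$\hat y^s-v_{[s]}=-J^s(y)^\dagger\big(r^s(y)+J^s(y)(v_{[s]}-y)\big).$$
By Taylor's theorem, the term in parentheses has norm at most
$$\|r^s(v_{[s]})\|+\tfrac12\sqrt KMe^2\le\varepsilon+\tfrac{81}{100}\varepsilon .$$
Since $\|J^s(y)^\dagger\|\le2$, the claim follows. ∎

### A.2 One Round of Training

Fix the sample and the preceding rounds. Define
$$\mathrm{fit}(F)^2=\sum_{i=1}^n\|r_F(v^i)\|^2,\qquad G(F)^2=\sum_{i\in S}\|P_iR_F(v^i)\delta^i\|^2 .$$
Let $m_0$ count the samples at which $F^\circ$ is not $\Gamma$-stable. In Sections A.2 and A.3, assume $\mathrm{fit}(F^\circ)\le a\sqrt n$.

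Every model has $G(F)\le2L\sqrt m$. If $m\ge2m_0$, then $F^\circ$ is stable on at least half of $S$, so
$$G(F^\circ)\ge\frac{\sqrt{m/2}}{\Gamma}\ge\frac{2\sqrt m}{3\Gamma}.\tag{1}$$
Call a round *accurate* if $\mathrm{fit}(\hat F)^2\le Ana^2$. Call it *productive* if $G(\hat F)\ge\sqrt m/B$.

**Lemma A.2 (Random labels).** *In case (a), a round is accurate with probability at least $1-\frac1{100K}$. If $m\ge2m_0$, it is productive with probability at least $1/7$.*

*Proof.* Write $r^i_\pm=r_F(v^i\pm h\delta^i)$ and set
$$U(F)=\sum_i\big(\|r^i_+\|^2+\|r^i_-\|^2\big),\qquad D_F=\Big(P_i\,\frac{r^i_+-r^i_-}{2h}\Big)_{i\le n}.$$
Neither depends on $g=(g^i)_i$. Lipschitzness and Taylor's theorem give
$$\|D_F\|\le2L\sqrt m,\qquad \big|\|D_F\|-G(F)\big|\le\frac{Mh\sqrt m}2\le\frac{\sqrt m}{8\Gamma\beta}.\tag{2}$$

Up to a term independent of $F$, the oracle's objective is $U(F)-\lambda\langle g,D_F\rangle$, where
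$$\lambda=4\sigma h=40\Gamma na^2/\sqrt m .$$
Since $2Lh\le a$, we have $U(F^\circ)\le2\sum_i(\|r_{F^\circ}(v^i)\|+a)^2\le8na^2$. Comparing $\hat F$ with $F^\circ$ gives
$$U(\hat F)-\lambda\langle g,D_{\hat F}\rangle\le10na^2-\lambda\langle g,D_{F^\circ}\rangle.\tag{3}$$

For each fixed $F$, the variable $\langle g,D_F\rangle$ is $\mathcal N(0,\|D_F\|^2)$. By a union bound, the event
$$|\langle g,D_F\rangle|\le\beta\|D_F\|\quad\text{for all }F\in\mathcal F\tag{4}$$
fails with probability at most $2|\mathcal F|e^{-\beta^2/2}=\frac1{100K}$.

*Accuracy.* On (4), inequalities (2) and (3) give
$$U(\hat F)\le10na^2+4\lambda\beta L\sqrt m\le170L\Gamma\beta na^2.$$
For any model, $\|r_F(v^i)\|\le\|r^i_\pm\|+a$. Squaring and averaging over the two signs gives $\mathrm{fit}(\hat F)^2\le U(\hat F)+2na^2\le Ana^2$.

*Productivity.* Suppose $m\ge2m_0$. By (1) and (2), $\|D_{F^\circ}\|\ge\sqrt m/(2\Gamma)$. The event $\langle g,D_{F^\circ}\rangle\ge\|D_{F^\circ}\|$ has probability greater than $0.158$, so it occurs together with (4) with probability at least $1/7$. On both events, (3) and $U\ge0$ give
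$$\beta\|D_{\hat F}\|\ge\langle g,D_{\hat F}\rangle\ge\|D_{F^\circ}\|-\frac{10na^2}\lambda\ge\frac{\sqrt m}{4\Gamma}.$$
By (2), $G(\hat F)\ge\sqrt m/(8\Gamma\beta)$. ∎

**Lemma A.3 (Signed weights).** *In case (b), every round that calls the oracle is accurate. If $m\ge2m_0$, it is also productive.*

*Proof.* Let $q(F)^2=\sum_i\|P_ir_F(v^i+h\delta^i)\|^2$. The objective is $V(F)=4\,\mathrm{fit}(F)^2-q(F)^2$. The stopping rule ensures $\frac12Mh^2\sqrt m\le a\sqrt n$. By Taylor's theorem,
$$|q(F)-hG(F)|\le\mathrm{fit}(F)+a\sqrt n.\tag{5}$$
Consequently,
$$V(\hat F)\ge\mathrm{fit}(\hat F)^2-3h^2G(\hat F)^2-3na^2.\tag{6}$$
We always have $V(\hat F)\le V(F^\circ)+\tau\le5na^2$. Together with $G(\hat F)^2\le4L^2m$, this gives $\mathrm{fit}(\hat F)^2\le(8+972L^2\Gamma^2)na^2\le Ana^2$.

Now suppose $m\ge2m_0$. By (1), $hG(F^\circ)\ge6a\sqrt n$. By (5), $q(F^\circ)\ge4a\sqrt n$, so $V(\hat F)\le-11na^2$. Then (6) gives $3h^2G(\hat F)^2\ge8na^2$. Hence $G(\hat F)^2\ge\frac{8m}{243\Gamma^2}\ge m/B^2$. ∎

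### A.3 The Number of Rounds

**Lemma A.4.** *At most $K_0$ rounds are productive. With probability at least $99/100$, training ends with at most $2m_0$ uncertified samples in case (a), and at most $2m_0+(41M\Gamma^2a)^2n$ in case (b).*

*Proof.* Let $\Psi_i=\sum_{s\le T}\log\det(I+W_s(v^i))$. Adding a model only increases each $W_s$. So the sets $S$ are nested, and each $\Psi_i$ is nondecreasing and lies in $[0,\bar\Psi]$, where $\bar\Psi=N^2\log(1+4KL^2)$.

Fix $i\in S$. Put $X=I+W_{s_i}(v^i)$ and $R=R_{\hat F}(v^i)_{[s_i]}$. Then
$$\frac{\det(X+R^\top R)}{\det X}\ge1+\lambda_{\max}(X^{-1/2}R^\top RX^{-1/2})\ge1+\frac{\|R\delta^i\|^2}{(\delta^i)^\top X\delta^i}\ge1+\frac{\|R\delta^i\|^2}2 .$$
Use $\log(1+x)\ge x/(1+x)$ and $\|R\|\le2L$. It follows that $\Psi_i$ rises by at least $\|R\delta^i\|^2/(6L^2)$. A productive round therefore raises $\sum_{i\in S}\Psi_i$ by at least $m/(6L^2B^2)$.

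Consider the rounds with $n2^{-j-1}<m\le n2^{-j}$. Their sets $S$ all lie in one set of size at most $n2^{-j}$. So at most $12L^2B^2\bar\Psi$ of them are productive. There are at most $\log_2(2n)$ values of $j$, which proves the first claim.

Call an index in $\{1,\dots,K\}$ *good* if that round is productive, or training has stopped by then, or $m<2m_0$. Given the past, each index is good with probability at least $1/7$. The number of good indices thus dominates $\mathrm{Binomial}(K,1/7)$. Since $K\ge100K_0\ge1200$, Chebyshev's inequality shows that it exceeds $K_0$ with probability at least $99/100$. In that event, some good index is not a productive round. The second claim follows because $m$ never increases. ∎

### A.4 Proof of Theorem 1

In case (b) we may assume $41M\Gamma^2a\le1$, since otherwise the bound is trivial. Define
$$\mathcal L_{\mathcal E}(\omega,v)=\begin{cases}\min\{1,\varepsilon_{\mathcal E}(\omega,v)/\varepsilon_0\}&\text{if }\mathcal E\text{ certifies }(\omega,v),\\ 1&\text{otherwise.}\end{cases}$$
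By Lemma A.1, $\mathsf e\le\mathbb E\mathcal L_{\mathcal E}$. Let $\hat{\mathbb E}$ denote the sample mean. We intersect five events, each of which costs at most $1/100$ in probability.

1. $\mathrm{fit}(F^\circ)\le a\sqrt n$, by Markov's inequality.
2. $m_0\le100\nu n$, by Markov's inequality.
3. Every round is accurate, by Lemmas A.2 and A.3.
4. The second claim of Lemma A.4 holds.
5. Every ensemble of at most $K$ models satisfies $\mathbb E\mathcal L_{\mathcal E}\le2\hat{\mathbb E}\mathcal L_{\mathcal E}+8(Kb+5)/n$.

For the fifth event, note that there are at most $e^{Kb}$ ensembles. By the Chernoff bound, a $[0,1]$-valued loss with mean $\mu$ has sample mean below $\mu/2$ with probability at most $e^{-n\mu/8}$. A union bound gives the claim.

On these events, the final ensemble has $\hat{\mathbb E}\,\varepsilon_{\mathcal E}\le a\sqrt{KA}$. Therefore
$$\mathsf e\le100KML^2\sqrt A\,a+400\nu+\frac{8(Kb+5)}n .$$
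Case (b) has the additional term $2(41M\Gamma^2a)^2\le82M\Gamma^2a$. Substituting $K$, $A$ and $a$ gives both bounds. Apart from oracle calls, the algorithm only evaluates models and does linear algebra of polynomial size. ∎

### A.5 Proof of Corollary 1

First call the oracle with inputs and targets $v^i$ and tolerance $1$. Let $\tilde F$ be its answer, and put $\Delta_F^i=F(v^i)-F^\star(v^i)$. Comparing $\tilde F$ with $F^\star$ gives
$$\sum_i\|\Delta_{\tilde F}^i\|^2\le2\sum_i\langle\xi^i,\Delta_{\tilde F}^i\rangle+1 .$$
For fixed $F$, block $s$ of $\Delta^i_F$ is determined by $\omega^i$ and $\xi^i_{[s-1]}$. Conditioning block by block gives
$$\mathbb E\exp\Big(\tfrac12\sum_i\langle\xi^i,\Delta_F^i\rangle-\tfrac18\sum_i\|\Delta_F^i\|^2\Big)\le1 .$$
With probability at least $99/100$, the exponent is at most $\log(100|\mathcal F|)$ for every $F$. Then $\sum_i\|\Delta_{\tilde F}^i\|^2\le40b$. Set $a^2=40b/n$ and $\hat\xi^i=r_{\tilde F}(v^i)$, so that $\sum_i\|\hat\xi^i-\xi^i\|^2\le na^2$.

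Run training with $r_F-\hat\xi^i$ in place of $r_F$ at sample $i$. This only shifts the regression targets, and it leaves all Jacobians unchanged. Lemmas A.2 and A.4 concern a fixed sample, so they apply with $F^\circ=F^\star$ and $m_0=0$. Each member returned by an accurate round satisfies
$$\sum_i\|r_F(v^i)-\xi^i\|^2\le(\sqrt A+1)^2na^2 .$$
Decode with the models $F+\xi$. The argument of Section A.4 applies to the independent triples $(\omega^i,\xi^i,v^i)$, with residuals $r_F-\xi$. It gives error $\tilde O(Q)(b^{7/4}/\sqrt n+b^2/n)$. ∎

## B Control Arguments

### B.1 Sufficient Conditions for Stability

**Lemma B.1.** *(a) Suppose $\pi^\star$ and $f$ are differentiable and $L_0$-Lipschitz, with $L_0\ge1$, and their closed loop is $(C,\rho)$-E-IISS. Then $F^\star$ is $4L_0^2C/(1-\rho)$-stable along demonstrations.*

*(b) Suppose $F^\circ$ and $F^\star$ are $(L,M)$-regular and $\sup_v\|F^\circ(v)-F^\star(v)\|\le\alpha\le1/(32M\Gamma^2)$. Then $F^\circ$ is $2\Gamma$-stable wherever $F^\star$ is $\Gamma$-stable.*

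*Proof.* (a) Let $p$ and $q$ be the action and state blocks of $R_{F^\star}\delta$. Let $\Lambda_t$ be the closed-loop Jacobian. Then
$$\delta u_t=\nabla\pi^\star\,\delta x_t+p_t,\qquad \delta x_{t+1}=\Lambda_t\,\delta x_t+\nabla_uf\,p_t+q_t,\qquad \delta x_1=0 .$$
By E-IISS, a product of $j$ consecutive $\Lambda_t$ has norm at most $C\rho^j$. Young's inequality gives $\|\delta x\|\le\frac C{1-\rho}(L_0\|p\|+\|q\|)$. The claim follows from $\|\delta\|\le2L_0\|\delta x\|+\|p\|$.

(b) Taylor's theorem gives $\|\nabla F^\circ-\nabla F^\star\|\le2\alpha/t+Mt$ for every $t>0$. The minimum over $t$ is $2\sqrt{2M\alpha}\le1/(2\Gamma)$. So $\sigma_{\min}(R_{F^\circ})\ge1/(2\Gamma)$. ∎

### B.2 Proof of Theorem 2

Fix $\omega$. Let $v^\star$, $\hat v$ and $v$ be the expert's, predicted and executed trajectories. Put $e=\|\hat v-v^\star\|$. In both cases we use
$$\mathsf R_{\rm traj}\le\sqrt2H\,\mathbb E\min\{1,\|v-v^\star\|\}.$$

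**Case (a).** Play the predicted actions in open loop. E-IISS and Young's inequality give $\|v-v^\star\|\le e+\frac{C}{1-\rho}e\le\frac{2C}{1-\rho}e$, which proves the claim.

**Case (b).** Write $z_t=(x_t,u_t)$ and $\hat x_1=x_1$. Let $\hat J_t$ be the available approximation of $\nabla f(\hat z_t)$. Define a matrix $Z$ by
$$(Z\delta)_t=\delta x_{t+1}-\hat J_t\,\delta z_t,\qquad 1\le t<H,$$
with the convention $\delta x_1=0$. Call a matrix $\Phi$ *admissible* if $Z\Phi=I$ and the $z_t$-block of $\Phi\zeta$ depends only on $\zeta_1,\dots,\zeta_{t-1}$. These constraints are affine, so minimizing $\|\Phi\|$ over them is a semidefinite program.

Assume first that $e\le1/(72ML\Gamma^2)$. Replace the state rows of $R_{F^\star}(v^\star)$ by $Z$. This changes the matrix by at most $\frac1{12\Gamma}+Me\le\frac1{2\Gamma}$ and keeps it block lower triangular. Its inverse therefore has norm at most $2\Gamma$, and the state columns of that inverse form an admissible matrix. So the learner can find an admissible $\Phi$ with $\|\Phi\|\le3\Gamma$. When it finds none, it acts arbitrarily.

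Let $\delta=v-\hat v$ and $\zeta=Z\delta$. The learner observes $\zeta_t$ at time $t+1$, so it can play
$$u_t=\hat u_t+(\Phi\zeta)_{u_t}.$$
The vector $\delta-\Phi\zeta$ has zero action blocks and lies in the kernel of $Z$. Forward substitution gives $\delta=\Phi\zeta$.

By Taylor's theorem,
$$\|\zeta_t\|\le\|f(\hat z_t)-\hat x_{t+1}\|+\frac{\|\delta z_t\|}{12\Gamma}+\frac M2\|\delta z_t\|^2 .$$
The first terms are norms of blocks of $r_{F^\star}(\hat v)$, which has norm at most $2Le$. Let $d_t=\|\delta z_{1:t}\|$. Then $d_1=0$, and causality of $\Phi$ gives
$$d_{t+1}\le3\Gamma\|\zeta_{1:t}\|\le6L\Gamma e+\tfrac14d_t+\tfrac32M\Gamma d_t^2 .$$
Since $18ML\Gamma^2e\le\frac14$, induction gives $d_t\le12L\Gamma e$ for all $t$. Hence $\|v-v^\star\|\le13L\Gamma e$.

For larger $e$, use the trivial bound $1$. In all cases, $\min\{1,\|v-v^\star\|\}\le72ML\Gamma^2\min\{1,e\}$. Taking expectations completes the proof. ∎

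## C Lower Bounds

In both constructions, $H=k$, $x_1=0$, $f(x,u)=u$ and $\gamma_t=2^{t-H-1}$.

### C.1 Proof of Theorem 3

An injective trapdoor family has an efficient generator of key pairs $(pk,sk)$, with $sk\in\{\pm1\}^\ell$ and $\ell=\mathrm{poly}(k)$. It has deterministic polynomial-time maps $\mathrm{Enc}$ and $\mathrm{Inv}$ with $\mathrm{Inv}(sk,\mathrm{Enc}_{pk}(w))=w$ for all $w\in\{\pm1\}^k$. No efficient algorithm recovers a uniform $w$ from $(pk,\mathrm{Enc}_{pk}(w))$ with non-negligible probability.

**Construction.** A problem is indexed by a random key pair. Each episode has context $c=(pk,\mathrm{Enc}_{pk}(w))$ for a fresh uniform $w$. Say that $\theta\in\{\pm1\}^\ell$ *works* for $c$ if $\mathrm{Inv}(\theta,\mathrm{Enc}_{pk}(w))=w$. Define the $1$-Lipschitz functions
$$\phi(y)=(1-\|y-w\|_\infty)_+,\qquad \psi(z)=\max_{\theta\text{ works}}(1-\|z-\theta\|_\infty)_+ .$$
The state is $x=(y,z)\in\mathbb R^k\times\mathbb R^\ell$. For $\theta\in\{\pm1\}^\ell$, let $\pi_\theta=0$ at $t=1$. For $t\ge2$, let
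$$\pi_\theta(y,z)=\gamma_{t+1}\Big(\min\{1,\ \phi(y/\gamma_t)+\psi(z/\gamma_t)\}\,w,\ \ \big(1-\phi(y/\gamma_t)\big)\,\theta\Big).$$
The class $\mathcal F$ consists of the models of the pairs $(\pi_\theta,f)$, and $F^\circ$ corresponds to $\theta=sk$. The expert plays $(\gamma_2w,0)$ at $t=1$ and follows $\pi_{sk}$ afterwards. Its actions are $u_t^\star=(\gamma_{t+1}w,0)$. In particular, $u_H^\star=(w,0)$.

**(a)** All these policies are $L_0$-Lipschitz with $L_0=3\sqrt{k+\ell}$. On a demonstration, $F^\circ$ errs only at the first step, by $\gamma_2\sqrt k=2^{1-k}\sqrt k$.

For stability, run $\pi_{sk}$ from any state at a time $t\ge2$. Put $p_t=1-\phi(y_t/\gamma_t)$ and $q_t=\psi(z_t/\gamma_t)$. For $\mu\in[0,1]$ we have $\phi(\mu w)=\psi(\mu\, sk)=\mu$. Hence
$$p_{t+1}=(p_t-q_t)_+,\qquad q_{t+1}=p_t .$$
It follows that $p_{t+2}=(p_{t+1}-p_t)_+=0$. So $x_{t+3}=(\gamma_{t+3}w,0)$, whatever $x_t$ was.

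Now let $F$ be $F^\circ$ or $F^\star$, with policy $\pi$ and rollout $(\bar x,\bar u)$. Any $v$ satisfies $x_{t+1}=\pi(x_t)+e_t$, where $e_t$ is a sum of two blocks of $r_F(v)$. Set $e_j=0$ for $j<1$. The three-step map is constant from time $2$ onward, and $x_1=\bar x_1$. Therefore
$$\|x_t-\bar x_t\|\le\|e_{t-1}\|+L_0\|e_{t-2}\|+L_0^2\|e_{t-3}\| .$$
Also, $\|u_t-\bar u_t\|\le L_0\|x_t-\bar x_t\|+\|u_t-\pi(x_t)\|$. So $F$ is globally $O(L_0^3)$-stable.

**(b)** We have $\phi(y)>0$ only if $\mathrm{sign}(y)=w$, which can be tested with $\mathrm{Enc}_{pk}$. We have $\psi(z)>0$ only if $\mathrm{sign}(z)$ works, which can be tested with $\mathrm{Inv}$ and $\mathrm{Enc}_{pk}$. In that case $\mathrm{sign}(z)$ attains the maximum. If either test succeeds, it reveals $w$. If both fail, the coefficient of $w$ in $\pi_\theta$ is zero. So $\pi_\theta$ is efficiently computable from $c$ and $\theta$.

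The parameter $\theta$ enters each prediction only as a computable scalar multiple of $\theta$. Since $\|\theta\|^2=\ell$, every weighted square loss is affine on $\{\pm1\}^\ell$. It is minimized exactly, one coordinate at a time.

**(c)** Take an inversion challenge $(pk,\mathrm{Enc}_{pk}(w))$. Generate demonstrations by sampling fresh preimages, which requires only $pk$. Train the imitator and simulate its policy with the challenge as context. If $\|u_H-u_H^\star\|<1$, the signs of the first $k$ coordinates of $u_H$ equal $w$. This event therefore has negligible probability.

**(d)** Exhaustive search recovers $w$ from $c$. Alternatively, the expert's action at state $0$ and time $2$ is $(0,\gamma_3\,sk)$, which reveals the key. ∎

### C.2 Proof of Theorem 4

One-way functions imply a pseudorandom family $\chi_\theta:\{0,1\}^k\to\{\pm1\}$, with $\theta\in\{\pm1\}^k$ (Goldreich et al., 1986; Håstad et al., 1999). That is, $\chi_\theta$ is efficiently computable, and for uniform $\theta$ no efficient algorithm with query access distinguishes it from a random function with non-negligible advantage.

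Let $c$ be uniform on $\{0,1\}^k$. Let the state be $(y,z)\in\mathbb R\times\mathbb R^{k+1}$, and put $\bar\theta=(1,\theta)/\sqrt{k+1}$. For $t\ge2$, define
$$\pi_\theta(y,z)=\big(\gamma_{t+1}\chi_\theta(c),\ (y-\gamma_t\chi_\theta(c))\,\bar\theta\big),\qquad \pi_0(y,z)=(2y,0).$$
At $t=1$, let $\pi_\theta=(\gamma_2\chi_\theta(c),0)$ and $\pi_0=0$. The class $\Pi$ consists of $\pi_0$ and all the $\pi_\theta$. The expert is $\pi_\theta$ for uniform $\theta$. Its actions are $u_t^\star=(\gamma_{t+1}\chi_\theta(c),0)$.

**(a)** The expert's closed loop is affine. Each of its Jacobians has norm at most $1$, and the product of any two is zero. This gives $(2,\frac12)$-E-IISS.

**(b)** If some label has a nonzero $z$-part, divide that part by its first coordinate to read off $\theta$, and return $\pi_\theta$. Otherwise, every example with $t\ge2$ has $y=\gamma_t\chi_\theta(c)$. Then $\pi_0$ fits those examples exactly, and it fits the examples with $t=1$ to within $\gamma_2=2^{1-k}$.

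**(c)** Demonstrations can be generated with query access to $\chi_\theta$. Replace $\chi_\theta$ by a random function. Except with negligible probability, the test context is new. The first coordinate of $u_H^\star$ is then a uniform sign independent of the learner's action. So $\|u_H-u_H^\star\|\ge1$ with probability at least $\frac12-\mathrm{negl}(k)$. This event is efficiently testable, so the same bound holds for $\chi_\theta$. ∎

In this example, $\pi_0$ has one-step error $2^{1-H}$ and rollout error at least $1$. This is the failure of behavior cloning described in Remark 3.1.
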